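\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\pstar}{p^\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cGs}{\mathcal{G}_s}
\newcommand{\Egrad}{\mathcal{E}_{\mathrm{grad}}}
\newcommand{\Esol}{\mathcal{E}_{\mathrm{sol}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
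\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}

\title{Diffusion Samplers Need Only the Gradient Part of the Score:\\
A Finite-Step KL Bound without Regularity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a learned score splits into a gradient part and a solenoidal part. Khelifa, Turner and Venkataramanan showed that, under regularity assumptions, the gradient part alone bounds the Kullback--Leibler (KL) error of the reverse SDE. Their theorem requires solving the SDE exactly, and it gives no guarantee for a sampler with a prescribed budget of network evaluations. We prove such a guarantee. First, we show that the Euler--Maruyama scheme does not inherit their bound: on arbitrarily fine grids, a solenoidal error of unit energy can cause constant KL error. Second, we give a sampler that attains their bound up to a factor close to one, while the solenoidal energy and the dimension enter only with a coefficient of order $\varepsilon$. It uses $\widetilde O(d\,\varepsilon^{-3/2})$ evaluations, whatever the data and the network. The result holds for Gaussian noising of any distribution and any measurable network with finite $L^2$ error. Third, we prove that every sampler with such a guarantee needs $\Omega(1/\varepsilon)$ evaluations.
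\end{abstract}

\section{Introduction}
\label{sec:intro}

A score-based diffusion model \cite{ho,song-sde} adds noise to a target distribution $\pstar$ and learns the scores $\nabla\log\pstar_s$ of the noised marginals. It then uses the learned scores $\bs_\theta(\cdot,s)$ to travel from a high noise level $T$ down to a low level $t_0$. The error $\be_s=\bs_\theta(\cdot,s)-\nabla\log\pstar_s$ is the orthogonal sum of a gradient field and a field with zero weighted divergence, called solenoidal. Its time-integrated $L^2$ energy splits accordingly as $\Egrad+\Esol$ (Section~\ref{sec:background}). Convergence theorems that assume no regularity of the network \cite{chen-easy,chen-lee-lu,benton} control the output law $q$ of a sampler through this sum:
\begin{equation}
\KL(\pstar_{t_0}\|q)\;\lesssim\;\Egrad+\Esol+\text{discretization and initialization errors}.
\tag{Full $L^2$}\label{eq:full}
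\end{equation}
Taking more steps reduces the discretization error but leaves $\Esol$ in place.

Khelifa, Turner and Venkataramanan \cite[Theorem~3.2]{ktv} removed $\Esol$ for the exact solution of the learned reverse SDE. If that SDE starts from $\pstar_T$, its endpoint law $\hat p_{t_0}$ satisfies
\begin{equation}
\KL(\pstar_{t_0}\|\hat p_{t_0})\;\le\;\Egrad .
\tag{Exact SDE}\label{eq:ktv}
\end{equation}
They assume that the network is locally Lipschitz with linear growth. They also impose smoothness and tail conditions on the unknown densities $\hat p_s$.

The two bounds are not comparable. The first applies to an algorithm and to every network, and the second has the smaller right-hand side. Moreover, the cancellation behind \eqref{eq:ktv} is fragile. A slow current through most of the space can be balanced by fast return currents in thin channels, and a sampler with few evaluations may see only the slow one. This leads to the question we study:
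\begin{center}
\emph{Can a sampler with a fixed budget discount the solenoidal error of every network?}
\end{center}
We show that it can. With $\widetilde O(d\,\varepsilon^{-3/2})$ evaluations and the same initialization as in \eqref{eq:ktv}, our sampler satisfies, for every $\eta\in[\varepsilon^{1/4},1]$,
\begin{equation}
\KL(\pstar_{t_0}\|q)\;\le\;(1+C\eta)\,\Egrad+\frac{C\varepsilon}{\eta}\Big(\Esol+d\log\frac{T}{t_0}\Big).
\tag{Finite step}\label{eq:new}
\end{equation}
Here $C$ is an absolute constant. As the budget grows, the right-hand side converges to that of \eqref{eq:ktv} at a polynomial rate, which depends on the network only through its two energies.

\paragraph{Contributions.} We treat linear forward SDEs, including the variance-preserving and variance-exploding ones.
\begin{itemize}
\item \textbf{An obstruction for the standard sampler.} For the Euler--Maruyama scheme, the coefficient of $\Esol$ does not tend to zero with the step size (Proposition~\ref{prop:euler}).
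\item \textbf{The gradient bound in finitely many steps.} We prove \eqref{eq:new} for any data distribution and any measurable network with finite $L^2$ error (Theorem~\ref{thm:main}). None of the regularity conditions of \cite{ktv} on the network, the data or the learned densities is needed.
\item \textbf{A lower bound for all samplers.} Reaching KL error $\delta$ when $\Egrad=0$ takes $\Omega(\Esol/\sqrt\delta)$ evaluations in the worst case (Theorem~\ref{thm:lower}). Hence the exponent $3/2$ of $1/\varepsilon$ cannot be lowered below $1$.
\end{itemize}

\paragraph{Related work.} Horvat and Pfister \cite{horvat} observed that solenoidal fields leave the exact marginals unchanged. The closest quantitative results are \eqref{eq:ktv} and a concurrent bound of Dupuis et al.\ \cite[Theorem~4.3]{dupuis}. Other refinements of the Girsanov bound use functional inequalities to discount errors at high noise \cite{dupuis,giapitzakis}. All of these concern continuous-time dynamics. For finite samplers, the number of steps in bounds like \eqref{eq:full} has been greatly reduced \cite{benton,ccdr,accuracy,settling}. To our knowledge, every earlier guarantee that assumes only $L^2$ accuracy charges the whole score error. Appendix~\ref{app:related} discusses exact simulation and the sources of our techniques.

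\paragraph{Notation.} Vectors are bold and $|\cdot|$ is the Euclidean norm. For a random variable or vector $V$ we write $\|V\|_r=(\E|V|^r)^{1/r}$. The density of $\cN(0,t\bI_d)$ is $\gamma_t$, and $\TV$ is the total variation distance. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$ and $\log(T/t_0)$.

\section{Background}
\label{sec:background}

\paragraph{Forward diffusion.} Let $\pstar$ be any probability measure on $\R^d$, and let $\pstar_t=\pstar*\gamma_t$. For $t>0$ this is a smooth positive density. It satisfies
\begin{equation}
\label{eq:heat}
\partial_t\pstar_t=\tfrac12\Delta\pstar_t,\qquad
\|\nabla\log\pstar_t\|^2_{L^2(\pstar_t)}\le d/t,\qquad
\int|\Delta\pstar_t|\le 2d/t ,
\end{equation}
where the inequalities follow from the Gaussian case by convexity. We fix $t_0>0$ and $T\ge 2t_0$.

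\paragraph{Decomposition of the score error.} Following \cite{ktv}, let $\cGs$ be the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$ in $L^2(\pstar_s;\R^d)$. Its orthogonal complement $\cGs^\perp$ consists of the fields $\bw$ with $\nabla\cdot(\pstar_s\bw)=0$ weakly. With $\Pi$ denoting orthogonal projection, put
\[
\Egrad=\frac12\int_{t_0}^T\|\Pi_{\cGs}\be_s\|^2_{L^2(\pstar_s)}\,\md s,
\qquad
\Esol=\frac12\int_{t_0}^T\|\Pi_{\cGs^\perp}\be_s\|^2_{L^2(\pstar_s)}\,\md s .
\]
The integrands are measurable, because the first is the supremum of $\int(2\be_s\cdot\nabla\varphi-|\nabla\varphi|^2)\pstar_s$ over a countable $C^1$-dense set of test functions.

\paragraph{Other noise schedules.} Consider $\md\bX_t=a_t\bX_t\,\md t+\sigma_t\,\md\mathbf B_t$ with scalar coefficients, and let $\alpha_t=\exp\int_0^ta_r\,\md r$. Then $\bX_t/\alpha_t$ has law $\pstar*\gamma_{u(t)}$, where $u(t)=\int_0^t\sigma_r^2\alpha_r^{-2}\,\md r$. In these coordinates the network is $\alpha_t\bs_\theta(\alpha_t\bx,t)$. Dilations preserve the KL divergence and the decomposition above, and $\alpha_t^2\,\md u=\sigma_t^2\,\md t$. So our results apply to this SDE with $u(T)/u(t_0)$ in place of $T/t_0$, and $\Egrad$ becomes $\frac12\int\sigma_s^2\|\Pi_{\cGs}\be_s\|_{L^2(\pstar_s)}^2\,\md s$. This is exactly the quantity in \cite[Theorem~3.2]{ktv}.

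\paragraph{Assumption.} Our upper bound has a single hypothesis.
\begin{itemize}
\item[\textbf{(A)}] The map $\bs_\theta:\R^d\times[t_0,T]\to\R^d$ is Borel, and $\int_{t_0}^T\|\be_s\|_{L^2(\pstar_s)}^2\,\md s<\infty$.
\end{itemize}
The network may be discontinuous and unbounded. The learned SDE plays no part in the proof and need not be well posed.

\section{Discounting Solenoidal Errors in Finitely Many Steps}
\label{sec:main}

\paragraph{The standard discretization.} The Euler--Maruyama scheme passes from level $s$ to level $s-h$ by $\bY\leftarrow\bY+h\,\bs_\theta(\bY,s)+\sqrt h\,\bzeta$, with $\bzeta\sim\cN(0,\bI_d)$. It cannot satisfy \eqref{eq:new} with $\varepsilon\to0$ (proof in Appendix~\ref{app:euler}).

\begin{proposition}
\label{prop:euler}
Let $d\ge2$ and let $\pstar$ be the point mass at the origin. For every sufficiently fine grid of $[t_0,T]$ there is a network, smooth in $\bx$ and of linear growth, with $\Pi_{\cGs}\be_s=0$ for all $s$ and $\Esol\le1$, such that the Euler--Maruyama scheme started from $\pstar_T$ has $\KL(\pstar_{t_0}\|q)\ge c$.
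\end{proposition}

\paragraph{The sampler.} Algorithm~\ref{alg:main} evaluates the network at a noised copy $\bY'$ of the current point $\bY$, at the noise level of that copy, and applies the resulting drift to $\bY$ itself. Occasionally it moves to the copy, which supplies the diffusion. The variance of the copy is $L$ times the drift step.

\begin{algorithm}[h]
\caption{Reverse diffusion with noised queries}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Network $\bs_\theta$; initial law $\pi$; parameters $\kappa\in(0,1)$ and $L\ge1$.
\STATE Set $T'=T/(1+\kappa)$ and draw $\bY\sim\pi$.
\STATE Draw a Poisson point process on $[t_0,T']$ with intensity $(L+1)/(\kappa t)$.
\FOR{each of its points $t$, in decreasing order}
\STATE Set $h=\kappa t$ and $\bY'=\bY+\sqrt h\,\bzeta$, with a fresh $\bzeta\sim\cN(0,\bI_d)$.
\STATE With probability $1/(L+1)$, set $\bY\leftarrow\bY'$.
\STATE Otherwise compute $\bk=(h/L)\,\bs_\theta(\bY',t+h)$, and set $\bY\leftarrow\bY+\bk$ if $|\bk|\le\sqrt h$.
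\ENDFOR
\RETURN $\bY$
\end{algorithmic}
\end{algorithm}

\paragraph{Why solenoidal errors cancel.} Fix $t$, and put $h=\kappa t$, $s=t+h$ and $h'=h/(1+\kappa)$. Let $\bX_0\sim\pstar$ and $\bZ,\bzeta\sim\cN(0,\bI_d)$ be independent, and define
\begin{equation}
\label{eq:coupling}
\bX=\bX_0+\sqrt t\,\bZ,\qquad \bX'=\bX+\sqrt h\,\bzeta,\qquad
\bOmega=\frac{\bZ}{\sqrt t}-\frac{\bzeta}{\sqrt h}.
\end{equation}
Thus $\bX\sim\pstar_t$ is an ideal particle and $\bX'\sim\pstar_s$ is its query point. A covariance computation gives
\begin{equation}
\label{eq:bridge}
\bOmega\sim\cN(0,\bI_d/h')\ \text{ is independent of }(\bX_0,\bX'),\qquad
\bX=\bX_0+\frac{\bX'-\bX_0}{1+\kappa}+h'\bOmega .
\end{equation}
We also write
\[
\bS=\nabla\log\pstar_t(\bX),\quad \bS'=\nabla\log\pstar_s(\bX'),\quad \bD=\bS-\bS',\quad
M=\frac{\Delta\pstar_t}{\pstar_t}(\bX),\quad M'=\frac{\Delta\pstar_s}{\pstar_s}(\bX').
\]
Since $\pstar_s=\pstar_t*\gamma_h$ and derivatives commute with convolution,
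\begin{equation}
\label{eq:martingale}
\E[\bS\mid\bX']=\bS',\qquad \E[M\mid\bX']=M'.
\end{equation}
Let $\bu$ be a drift computed from $\bX'$. By \eqref{eq:bridge} and Gaussian integration by parts, its first-order effect on a test function is $\E[\bu\cdot\nabla\varphi(\bX)]=\E[(\bu\cdot\bOmega)\varphi(\bX)]$. We now evaluate this effect for the true score plus a solenoidal error.

\begin{proposition}
\label{prop:cancel}
Let $\bw\in\cGs^\perp$ and $\bu=\bS'+\bw(\bX')$. For every bounded Borel function $\varphi$,
\[
\E[(\bu\cdot\bOmega)\,\varphi(\bX)]=-\E[M'\varphi(\bX)]-\E[(\bu\cdot\bD)\,\varphi(\bX)].
\]
\end{proposition}

\begin{proof}
The function $Q=((\varphi\pstar_t)*\gamma_h)/\pstar_s$ is smooth and bounded, and $Q(\bX')=\E[\varphi(\bX)\mid\bX']$. Differentiating the quotient gives
\[
\nabla Q(\bX')=\E\Big[\varphi(\bX)\Big(\frac{\bX-\bX'}{h}-\bS'\Big)\,\Big|\,\bX'\Big],
\]
so $\nabla Q\in L^2(\pstar_s)$. Take $\chi\in C_c^\infty$ equal to one near the origin. Then $\nabla(\chi(\cdot/R)Q)\to\nabla Q$ in $L^2(\pstar_s)$ as $R\to\infty$. Hence $\nabla Q\in\cGs$ and $\int\nabla\pstar_s\cdot\nabla Q=-\int Q\,\Delta\pstar_s$. As $\bw\perp\cGs$, we obtain $\E[\bu\cdot\nabla Q(\bX')]=-\E[M'\varphi(\bX)]$.

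Next, $\E[\bZ\mid\bX,\bX']=-\sqrt t\,\bS$, so $\E[\bOmega\mid\bX,\bX']=\big((\bX-\bX')/h-\bS'\big)-\bD$. Take the inner product with $\varphi(\bX)\bu$ and then the expectation.
\end{proof}

The solenoidal field survives only through $\bD$. A coordinate of $\bOmega$ has size $h^{-1/2}$, whereas the whole vector $\bD$ has size at most $Cd\kappa\,h^{-1/2}$ (Lemma~\ref{lem:moments}). Up to logarithms, a fraction $(d\kappa)^2$ of the solenoidal energy therefore reaches the marginals. The finite length of the drift steps adds a fraction $1/L$. The cost is proportional to $L/\kappa$, so setting both fractions to $\varepsilon$ leads to our main result (proof in Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Let $0<\varepsilon\le1/3$ and $\ell=\log(1/\varepsilon)$. Run Algorithm~\ref{alg:main} with
\[
\kappa=\frac{\sqrt\varepsilon}{C_0^2\,d\,\ell^2},\qquad L=\frac{\ell}{\varepsilon},
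\]
and let $q$ be the law of its output. The number of network evaluations is a Poisson variable with mean at most $C_0^2\,d\,\varepsilon^{-3/2}\ell^3\log(T/t_0)$. For every $\pstar$, every network satisfying \textnormal{(A)} and every $\eta\in[\varepsilon^{1/4},1]$,
\begin{equation}
\label{eq:main}
\KL(\pstar_{t_0}\|q)\;\le\;\KL(\pstar_{T'}\|\pi)+(1+C\eta)\,\Egrad+\frac{C\varepsilon}{\eta}\Big(\Esol+d\log\frac{T}{t_0}\Big).
\end{equation}
\end{theorem}

\paragraph{Remarks}

1. \emph{Initialization.} For $\pi=\pstar_T$, data processing gives $\KL(\pstar_{T'}\|\pi)\le\KL(\gamma_{T'}\|\gamma_T)\le d\kappa^2/4\le\varepsilon$. The last term of \eqref{eq:main} absorbs this, which proves \eqref{eq:new}. For the Gaussian prior $\pi=\gamma_{T'}$, convexity gives $\KL(\pstar_{T'}\|\pi)\le\E|\bX_0|^2/T$.

2. \emph{The constant of \eqref{eq:ktv} is retained.} With $\pi=\pstar_T$ and $\eta=\varepsilon^{1/4}$, we get $\limsup_{\varepsilon\to0}\KL(\pstar_{t_0}\|q)\le\Egrad$ under (A) alone.

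3. \emph{A small gradient error suffices for polynomial-time sampling.} Suppose $\Esol\le S$ and $\delta\le1$. Take $\eta$ to be a small constant and $\varepsilon=c\delta/(S+d\log(T/t_0))$. Apart from initialization, the KL error is then at most $2\Egrad+\delta$, at a cost of $\widetilde O\big(d\,((S+d)/\delta)^{3/2}\big)$ evaluations. The solenoidal error may be as large as the score itself, or polynomially larger. In that regime \eqref{eq:full} certifies no accuracy at any budget.

\section{The Computational Price of Solenoidal Errors}
\label{sec:lower}

When the whole $L^2$ error is small, the cost of sampling can be polylogarithmic in the accuracy \cite{ccdr}. This is impossible when only the gradient error is small.

By a \emph{sampler} we mean any measurable randomized procedure that receives one draw from $\pstar_T$, evaluates $\bs_\theta$ at adaptively chosen pairs $(\bx,s)$, and then outputs a point. It sees exact real values, and all other computation is free. Let $\mathcal C(S)$ be the class of instances in which $\pstar$ is a point mass at some $\bz$ with $|\bz|\le\sqrt{t_0}$, the error is Borel, bounded and Lipschitz in $\bx$, $\Pi_{\cGs}\be_s=0$ for all $s$, and $\Esol\le S$. On this class the exact learned SDE makes no error \cite[Theorem~3.1]{ktv}.

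\begin{theorem}
\label{thm:lower}
Let $d\ge2$, $T\ge16t_0$, $S\ge2$ and $0<\delta\le1/200$. Suppose that, on every instance in $\mathcal C(S)$, a sampler makes at most $N$ evaluations in expectation and satisfies $\KL(\pstar_{t_0}\|q)\le\delta$. Then
\[
N\ge\frac{S}{220\sqrt\delta}.
\]
\end{theorem}

The proof (Appendix~\ref{app:lower}) shows that a solenoidal error can imitate independent heavy-tailed noise in the answers.

To compare with Theorem~\ref{thm:main}, suppose a sampler with expected budget $N$ guarantees
\[
\KL(\pstar_{t_0}\|q)\le K\Egrad+\varepsilon\big(\Esol+d\log(T/t_0)\big)
\]
on all instances, for some finite $K$ and some $\varepsilon\le1/(400\,d\log(T/t_0))$. Taking $S=1/(400\varepsilon)$ and $\delta=1/200$ gives $N\ge1/(7000\,\varepsilon)$.

\section{Discussion and Future Work}
\label{sec:discussion}

The two parts of the score error play different roles. The gradient energy bounds the accuracy that a sampler can guarantee. The solenoidal energy governs how many evaluations this takes, and the dependence is polynomial from above and from below.

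Several questions remain. We have placed the optimal exponent of $1/\varepsilon$ between $1$ and $3/2$ without determining it, and we do not claim that the dependence on $d$ is optimal. Our proof uses Gaussian forward kernels, so it does not cover the nonlinear forward drifts allowed in \cite{ktv}. Finally, Algorithm~\ref{alg:main} is tuned for worst-case networks, and we have not tested whether noised queries help on trained models.

\appendix

\section{Extended Related Work}
\label{app:related}

\paragraph{Exact simulation.} An exact simulator of the learned SDE would inherit \eqref{eq:ktv}. Exact and high-accuracy simulators exist under pointwise conditions on the coefficients \cite{bz,bjl,ccrz}, which score matching does not control. Letting $\delta\to0$ in Theorem~\ref{thm:lower} shows that no exact simulator has a cost bounded in terms of the $L^2$ error alone.

\paragraph{When solenoidal errors become visible.} Luo, Yao and Li \cite{luo} show that classifier-free guidance exposes solenoidal errors by changing the reference density. Proposition~\ref{prop:euler} and Theorem~\ref{thm:lower} concern a different cause, the finite budget, which is present without guidance.

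\paragraph{Sources of the techniques.} Evaluating a drift at a Gaussian perturbation of the current point was used for nonsmooth Langevin sampling in \cite{chatterji}. Raising the noise level before evaluating the network is part of the stochastic sampler of \cite{karras}. Lemma~\ref{lem:dual} is a standard duality argument from large deviations \cite{dg}, and the $\cosh$ form of dissipation for jump processes appears in \cite{mpr}. Chen et al.\ \cite{ccdr-stoch} showed that stochastic gradients with only a variance bound rule out high-accuracy sampling, and the last step of our lower bound is a two-point argument for that phenomenon. We add the realization of such noise by a fixed solenoidal field, using fine oscillations of the kind familiar from laminates \cite{muller}.

\section{Proofs of Main Results}

\subsection{Preliminary results}

Put $\tau=h/L$. Let $\bk_t(\bx')$ equal $\tau\bs_\theta(\bx',t+h)$ if this vector has norm at most $\sqrt h$, and zero otherwise. As $t$ decreases, Algorithm~\ref{alg:main} is a jump process with bounded rates and generator
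\[
\cL_tf(\bx)=\frac1h\,\E\big[f(\bx+\sqrt h\bzeta)-f(\bx)\big]
+\frac1\tau\,\E\big[f\big(\bx+\bk_t(\bx+\sqrt h\bzeta)\big)-f(\bx)\big].
\]
For bounded Borel $\varphi$, define
\[
\Xi_t(\varphi)=-\frac12\int\varphi\,\Delta\pstar_t-\int e^{-\varphi}\,(\cL_te^{\varphi})\,\pstar_t .
\]

\begin{lemma}
\label{lem:dual}
Let $b$ be integrable on $[t_0,T']$. Suppose that for a.e.\ $t$ we have $\Xi_t(\varphi)\le b(t)$ for all bounded Borel $\varphi$. Then $\KL(\pstar_{t_0}\|q)\le\KL(\pstar_{T'}\|\pi)+\int_{t_0}^{T'}b(t)\,\md t$.
\end{lemma}

\begin{proof}
We use the Donsker--Varadhan formula \cite[Lemma~1.4.3]{de}: $\KL(p\|p')$ is the supremum of $\int f\,\md p-\log\int e^f\md p'$ over bounded Borel $f$.

Fix such an $f$. Let $u_t(\bx)$ be the expectation of $e^{f}$ at the output when the process starts from $\bx$ at level $t$. It is bounded above and away from zero. Conditioning on the first Poisson point shows that $t\mapsto u_t(\bx)$ is Lipschitz, uniformly in $\bx$, with $\partial_tu_t(\bx)=\cL_tu_t(\bx)$ for a.e.\ $t$. Thus $\varphi_t=\log u_t$ satisfies $\partial_t\varphi_t=e^{-\varphi_t}\cL_te^{\varphi_t}$ and $\varphi_{t_0}=f$. The product rule, \eqref{eq:heat} and Fubini's theorem give
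\[
\int f\,\pstar_{t_0}=\int\varphi_{T'}\,\pstar_{T'}+\int_{t_0}^{T'}\Xi_t(\varphi_t)\,\md t .
\]
The first term on the right is at most $\KL(\pstar_{T'}\|\pi)+\log\int u_{T'}\,\md\pi$, and $\int u_{T'}\,\md\pi=\int e^f\md q$. Rearrange and take the supremum over $f$.
\end{proof}

Now fix $t\in[t_0,T']$ such that $\be_s\in L^2(\pstar_s)$, where $s=t+h$. With the variables of \eqref{eq:coupling}, write
\[
\bv=\bs_\theta(\bX',s),\qquad \bg=(\Pi_{\cGs}\be_s)(\bX'),\qquad \bu=\bv-\bg,\qquad \bk=\bk_t(\bX').
\]
Then $\bu$ has the form required in Proposition~\ref{prop:cancel}. Let $\bA=\bX'-\bX$, and set
\[
\rho=\frac{\pstar_t(\bX')}{\pstar_t(\bX)},\qquad
\Theta=1-\rho+\frac{\big(\nabla\pstar_t(\bX)+\nabla\pstar_t(\bX')\big)\cdot\bA+h\big(\Delta\pstar_t(\bX)-\Delta\pstar_t(\bX')\big)}{2\pstar_t(\bX)}.
\]
We split the error of the sampler into four terms:
\begin{align*}
F_0&=\bg\cdot\bOmega, &
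F_1&=\frac1\tau\Big(e^{\bk\cdot\bOmega-|\bk|^2/(2h')}-1\Big)-\bv\cdot\bOmega,\\
F_2&=-\bu\cdot\bD, &
F_3&=M-M'-\frac{\Theta}{2h}.
\end{align*}
They come from the gradient error, the finite drift step, the displaced query and the finite noise step, in that order. Let $F=F_0+F_1+F_2+F_3$.

\begin{lemma}
\label{lem:flux}
Let $\varphi$ be bounded and Borel, $\lambda=\varphi(\bX')-\varphi(\bX)$ and $m=\min(1,\rho)$. Then
\[
\Xi_t(\varphi)\le\E\Big[F\lambda-\frac mh(\cosh\lambda-1)\Big].
\]
\end{lemma}

\begin{proof}
Let $\psi(y)=e^y-1-y\ge0$. Applying $e^y-1\ge y$ to the drift jumps gives
\begin{equation}
\label{eq:xi1}
\Xi_t(\varphi)\le-\frac12\E[M\varphi(\bX)]-\frac1\tau\E[\varphi(\bX+\bk)-\varphi(\bX)]-\frac1h\E\lambda-\frac1h\E\psi(\lambda).
\end{equation}

\emph{Step 1: The drift jumps.} Given $(\bX_0,\bX')$, the vector $\bk$ is fixed and $\bX$ is Gaussian by \eqref{eq:bridge}. The formula for a shifted Gaussian density, followed by Proposition~\ref{prop:cancel}, yields
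\begin{align*}
\frac1\tau\E[\varphi(\bX+\bk)-\varphi(\bX)]
&=\E[(\bv\cdot\bOmega+F_1)\varphi(\bX)]\\
&=-\E[M'\varphi(\bX)]+\E[(F_0+F_1+F_2)\varphi(\bX)].
\end{align*}
By \eqref{eq:bridge} and \eqref{eq:martingale}, each of $F_0,F_1,F_2$ has mean zero given $\bX'$. So the last expectation equals $-\E[(F_0+F_1+F_2)\lambda]$.

\emph{Step 2: The Laplacian terms.} Let $I=\int\varphi\,\Delta\pstar_s$. By \eqref{eq:martingale}, $I=\E[M'\varphi(\bX')]=\E[M\varphi(\bX')]$. Also $\Delta\pstar_s=\sum_i\partial_i\pstar_t*\partial_i\gamma_h$, and $\E[\bA\mid\bX]=0$. Therefore
\[
I=-\frac1h\E[(\bS\cdot\bA)\varphi(\bX')]=-\frac1h\E[(\bS\cdot\bA)\lambda].
\]
Substituting $\varphi(\bX)=\varphi(\bX')-\lambda$, we get
\begin{align*}
-\frac12\E[M\varphi(\bX)]+\E[M'\varphi(\bX)]-\frac1h\E\lambda
&=\frac I2+\E\Big[\Big(\frac M2-M'-\frac1h\Big)\lambda\Big]\\
&=\E[(M-M')\lambda]-\frac1h\E[j(\bX,\bX')\lambda],
\end{align*}
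where $j(\bX,\bX')=1+\frac12\bS\cdot\bA+\frac h2M$.

\emph{Step 3: Symmetrization.} The pair $(\bX,\bX')$ has density $\pstar_t(\bx)\gamma_h(\bx'-\bx)$. Hence $\E f(\bX,\bX')=\E[\rho f(\bX',\bX)]$ for every integrable $f$. Exchanging the two points changes the sign of $\lambda$, so
\[
\E[j(\bX,\bX')\lambda]=\tfrac12\E\big[\big(j(\bX,\bX')-\rho\,j(\bX',\bX)\big)\lambda\big]=\tfrac12\E[\Theta\lambda].
\]
In the same way,
\[
\E\psi(\lambda)=\tfrac12\E[\psi(\lambda)+\rho\,\psi(-\lambda)]\ge\E[m(\cosh\lambda-1)].
\]
Inserting the three steps into \eqref{eq:xi1} proves the lemma.
\end{proof}

The next estimates involve only the data distribution.

\begin{lemma}
\label{lem:moments}
Let $\nu=\sqrt{d\kappa}$ and $2\le r\le1/(32\nu)$. Then
\[
\|\rho^{-1}\|_r\le2,\qquad \|\rho^{-1}-1\|_r\le Cr\nu,\qquad
\sqrt h\,\|\bD\|_r\le Cr^{3/2}\nu^2,\qquad h\|F_3\|_2\le C\nu^3 .
\]
\end{lemma}

\begin{proof}
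Put $\bZ'=\bZ+\sqrt\kappa\,\bzeta$ and
\[
U=\tfrac12(|\bZ'|^2-|\bZ|^2)=\sqrt\kappa\,\bZ\cdot\bzeta+\tfrac\kappa2|\bzeta|^2 .
\]
Write $\bar\E$ for expectation given $(\bX,\bX')$, which is a contraction on every $L^r$. Under this conditioning, $\bX_0$ has law proportional to $\gamma_t(\bX-\bx_0)\pstar(\md\bx_0)$. Differentiating $\pstar_t=\pstar*\gamma_t$ gives $\rho=\bar\E e^{-U}$ and
\begin{equation}
\label{eq:posterior}
\begin{aligned}
\sqrt t\,\bS&=-\bar\E\bZ, & \sqrt t\,\frac{\nabla\pstar_t(\bX')}{\pstar_t(\bX)}&=-\bar\E[e^{-U}\bZ'],\\
tM&=\bar\E[|\bZ|^2-d],\qquad & t\,\frac{\Delta\pstar_t(\bX')}{\pstar_t(\bX)}&=\bar\E[e^{-U}(|\bZ'|^2-d)].
\end{aligned}
\end{equation}

\emph{The density ratio.} Since $\nu\le1$, we have $|U|/\nu\le|\bZ\cdot\bzeta|/\sqrt d+|\bzeta|^2/(2d)$. Moreover,
\[
\E e^{|\bZ\cdot\bzeta|/(2\sqrt d)}\le2\big(1-\tfrac1{4d}\big)^{-d/2}\le\tfrac4{\sqrt3},\qquad
\E e^{|\bzeta|^2/(4d)}=\big(1-\tfrac1{2d}\big)^{-d/2}\le\sqrt2 .
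\]
By Cauchy--Schwarz, $\E e^{|U|/(4\nu)}\le2$. Hence $\|U\|_n\le Cn\nu$ for all $n\ge1$, and $\|e^{|U|}\|_{8r}\le2$. From $|e^{-U}-1|\le|U|e^{|U|}$ we get
\[
\|\rho-1\|_{4r}\le\|e^{-U}-1\|_{4r}\le Cr\nu .
\]
Jensen's inequality gives $\rho^{-1}\le\bar\E e^{U}$, so $\|\rho^{-1}\|_{4r}\le2$. H\"older's inequality now proves the second claim. It also shows that $W=e^{-U}/\rho$ satisfies $\|W-1\|_{2r}\le Cr\nu$.

\emph{The score difference.} Let $\mathbf V=\bS-\nabla\log\pstar_t(\bX')$. By \eqref{eq:martingale}, $\bD=\mathbf V-\E[\mathbf V\mid\bX']$, so $\|\bD\|_r\le2\|\mathbf V\|_r$. By \eqref{eq:posterior},
\[
\sqrt t\,\mathbf V=\bar\E[(W-1)\bZ'+\sqrt\kappa\,\bzeta].
\]
Since $\|\bZ'\|_{2r}+\|\bzeta\|_r\le C\sqrt{rd}$, we obtain $\sqrt t\,\|\bD\|_r\le Cr^{3/2}\nu\sqrt d$. Multiplying by $\sqrt\kappa$ gives the third claim.

\emph{The term $F_3$.} We use the preceding bounds with $r=2$. By \eqref{eq:martingale}, $M'$ is the best $L^2$ approximation of $M$ by a function of $\bX'$. Comparing it with $(\Delta\pstar_t/\pstar_t)(\bX')$ and using \eqref{eq:posterior},
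\[
h\|M-M'\|_2\le\kappa\,\big\|2U+(W-1)(|\bZ'|^2-d)\big\|_2\le C\kappa d\nu=C\nu^3 .
\]
Finally, \eqref{eq:posterior} gives
\[
\Theta=\bar\E\Big[\Big\{1-e^{-U}-\frac U2(1+e^{-U})\Big\}
+\frac\kappa4\big(|\bzeta|^2+2|\bZ|^2-2d\big)(1-e^{-U})-\kappa Ue^{-U}\Big].
\]
The expression in braces is the error of the trapezoidal rule for $\int_0^Ue^{-y}\,\md y$, so its absolute value is at most $|U|^3e^{|U|}$. By H\"older's inequality and $\kappa\le d\kappa=\nu^2$, each of the three summands has $L^2$ norm at most $C\nu^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The evaluations form a Poisson process of intensity $L/(\kappa t)$ on $[t_0,T']$, which gives their number.

Fix $t$ as above and put $\Sigma^2=\|\be_s\|^2_{L^2(\pstar_s)}+d/t$. By \eqref{eq:heat}, the norms $\|\bg\|_2$, $\|\bu\|_2$ and $\|\bv\|_2$ are at most $2\Sigma$. Also $\sqrt h\,\Sigma\ge\nu$. We claim that for all bounded Borel $\varphi$,
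\begin{equation}
\label{eq:goal}
\Xi_t(\varphi)\le\frac{(1+\eta)^2(1+\kappa)}2\|\bg\|_2^2+\frac{C\varepsilon}\eta\Sigma^2 .
\end{equation}
We combine Lemma~\ref{lem:flux} with the inequality
\begin{equation}
\label{eq:young}
y\lambda-a(\cosh\lambda-1)\le K_a(y):=\min\Big\{\frac{y^2}{2a},\ |y|\log\Big(1+\frac{2|y|}a\Big)\Big\},\qquad a>0 .
\end{equation}
The first bound follows from $\cosh\lambda-1\ge\lambda^2/2$. For the second, the left side is maximal at $\lambda=\operatorname{arsinh}(y/a)$, and $\operatorname{arsinh}x\le\log(1+2x)$ for $x\ge0$. Its nearly linear growth is what lets us work with a second moment only.

\medskip
\emph{Step 1: A good event.} Our choice of $\kappa$ gives $\nu=\varepsilon^{1/4}/(C_0\ell)$, and $\ell\ge1$. Let
\[
\cA=\{\rho^{-1}\le1+\varepsilon^{1/4}\}\cap\{h|\bD|^2\le\varepsilon\},\qquad r=28\ell .
\]
The constants in Lemma~\ref{lem:moments} do not depend on $C_0$. We may therefore fix $C_0$ so large that $r\le1/(32\nu)$, $\|\rho^{-1}-1\|_r\le\varepsilon^{1/4}/e$ and $\sqrt h\|\bD\|_r\le\sqrt\varepsilon/e$. Markov's inequality gives $\Prob(\cA^c)\le2e^{-r}=2\varepsilon^{28}$.

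On $\cA$ we have $m\ge1/(1+\eta)$. Since $\eta\le1$, it follows that $m/h\ge a_0+3a_1$ there, where
\[
a_0=\frac1{(1+\eta)^2h},\qquad a_1=\frac{\eta}{12h}.
\]
Lemma~\ref{lem:flux} and \eqref{eq:young} now give
\begin{equation}
\label{eq:split}
\Xi_t(\varphi)\le\E K_{a_0}(F_0)+\sum_{i=1}^3\E[K_{a_1}(F_i)\mathbf 1_{\cA}]+\E[K_{m/h}(F)\mathbf 1_{\cA^c}].
\end{equation}

\medskip
\emph{Step 2: The terms $F_0$, $F_2$ and $F_3$.} We use the quadratic bound in \eqref{eq:young}. By \eqref{eq:bridge}, $\E F_0^2=\|\bg\|_2^2/h'$. So $\E K_{a_0}(F_0)$ is at most the first term in \eqref{eq:goal}. By the definition of $\cA$,
\[
\E[K_{a_1}(F_2)\mathbf 1_{\cA}]\le\frac{6}\eta\,\E\big[|\bu|^2\,h|\bD|^2\mathbf 1_{\cA}\big]\le\frac{24\varepsilon}\eta\Sigma^2 .
\]
By Lemma~\ref{lem:moments}, together with $\nu^2/h=d/t$ and $\nu^4\le\varepsilon$,
\[
\E K_{a_1}(F_3)\le\frac{C\nu^6}{\eta h}\le\frac{C\varepsilon}\eta\Sigma^2 .
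\]

\medskip
\emph{Step 3: The term $F_1$.} Let $\beta=\tau|\bv|/\sqrt{h'}$. Given $\bX'$, the variable $\tau\bv\cdot\bOmega$ is centered Gaussian with variance $\beta^2$. There are two cases.
\begin{itemize}
\item If $\tau|\bv|\le\sqrt h$, then $\bk=\tau\bv$, $\beta^2\le2$ and $\E[(\tau F_1)^2\mid\bX']=e^{\beta^2}-1-\beta^2$.
\item Otherwise $\bk=0$, $\beta>1$ and $\E[(\tau F_1)^2\mid\bX']=\beta^2$.
\end{itemize}
In both cases $\E[(\tau F_1)^2\mid\bX']\le C\min(\beta^2,\beta^4)$. With the conditional Cauchy--Schwarz inequality, this gives
\begin{equation}
\label{eq:F1}
\E|\tau F_1|+\E(\tau F_1)^2\le C\,\E\beta^2\le C\tau^2\Sigma^2/h .
\end{equation}
Now $2|F_1|/a_1=(24L/\eta)|\tau F_1|$, and $\log(1+xy)\le\log(1+x)+y$ for $x,y\ge0$. The logarithmic bound in \eqref{eq:young} therefore yields
\[
\E K_{a_1}(F_1)\le\frac1\tau\Big(\log\Big(1+\frac{24L}\eta\Big)\E|\tau F_1|+\E(\tau F_1)^2\Big)
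\le C\ell\,\frac\tau h\,\Sigma^2=C\varepsilon\Sigma^2 .
\]
Here we used $L/\eta\le\ell\varepsilon^{-5/4}$ and $\tau/h=1/L=\varepsilon/\ell$.

\medskip
\emph{Step 4: The bad event.} By \eqref{eq:bridge}, \eqref{eq:F1} and Lemma~\ref{lem:moments}, each of $F_0,F_1,F_3$ has $L^2$ norm at most $C\Sigma/\sqrt h$. Also $\|F_2\|_{7/4}\le\|\bu\|_2\|\bD\|_{14}\le C\Sigma/\sqrt h$. Hence $\|hF\|_{7/4}\le C\sqrt h\,\Sigma$. Using $\log(1+x)\le\sqrt x$, H\"older's inequality and $\|m^{-1}\|_7\le3$,
\begin{align*}
\E[K_{m/h}(F)\mathbf 1_{\cA^c}]
&\le\frac{\sqrt2}h\,\E\big[|hF|^{3/2}m^{-1/2}\mathbf 1_{\cA^c}\big]\\
&\le\frac{\sqrt2}h\,\|hF\|_{7/4}^{3/2}\,\|m^{-1/2}\|_{14}\,\Prob(\cA^c)^{1/14}
\le\frac{C\varepsilon^2}{h}(\sqrt h\,\Sigma)^{3/2}.
\end{align*}
Since $\sqrt h\,\Sigma\ge\nu$, this is at most $C\varepsilon^2\nu^{-1/2}\Sigma^2\le C\varepsilon\Sigma^2$. Inserting Steps 2--4 into \eqref{eq:split} proves \eqref{eq:goal}.

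\medskip
\emph{Step 5: Integration.} By (A), \eqref{eq:goal} holds for a.e.\ $t\in[t_0,T']$. Apply Lemma~\ref{lem:dual} and substitute $s=(1+\kappa)t$, which ranges over a subset of $[t_0,T]$. This gives
\[
\KL(\pstar_{t_0}\|q)\le\KL(\pstar_{T'}\|\pi)+(1+\eta)^2\Egrad+\frac{C\varepsilon}\eta\Big(\Egrad+\Esol+d\log\frac T{t_0}\Big).
\]
As $\varepsilon/\eta\le\eta^3\le\eta$, the bound \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:euler}}
\label{app:euler}

As in \cite{ktv}, we build solenoidal fields from a scalar function. For $\Psi\in C^1(\R^d)$, put
\[
\mathcal R_s\Psi=\frac1{\pstar_s}\big(\partial_2(\pstar_s\Psi),\,-\partial_1(\pstar_s\Psi),\,0,\dots,0\big).
\]
Its weighted divergence vanishes weakly, so it lies in $\cGs^\perp$ whenever it is square integrable.

\begin{proof}
Here $\pstar_s=\gamma_s$. Let $h$ be the length of the last step of the grid. Set $\be_s=\mathcal R_s\Psi$ for $s\le t_0+h$ and $\be_s=0$ otherwise, where
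\[
\Psi(\bx)=\frac1{n\sqrt h}\cos\Big(\frac{x_1}{2\sqrt h}\Big)\sin(nx_2).
\]
For fixed $h$ and $s\le t_0+h$,
\[
\sqrt h\,\be_s(\bx)=\Big(\cos\Big(\frac{x_1}{2\sqrt h}\Big)\cos(nx_2),0,\dots,0\Big)+O\Big(\frac{1+|\bx|}n\Big).
\]
So $\Esol\le1$ for large $n$.

Before the last step the state $\bY$ has law $\cN(0,v\bI_d)$. An error-free step from level $s$ to level $s'$ increases the ratio of the variance to the squared level by $(s-s')/s'^2$. Summing, $v/(t_0+h)^2\to1/T+\int_{t_0}^Ts^{-2}\md s=1/t_0$ as the mesh tends to zero. Thus $v\to t_0$.

The output is $\bY^{\mathrm{out}}=\frac{t_0}{t_0+h}\bY+h\,\be_{t_0+h}(\bY)+\sqrt h\,\bzeta$. Let first $n\to\infty$ and then the mesh tend to zero. The independent phases $nY_2$ and $Y_1/(2\sqrt h)$ become uniform modulo $2\pi$, so
\[
\E\cos\Big(\frac{Y_1^{\mathrm{out}}}{\sqrt h}\Big)\longrightarrow\frac{e^{-1/2}}{2\pi}\int_0^{2\pi}\cos(y)\,J_0\big(\cos(y/2)\big)\,\md y ,
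\]
where $J_0(x)=\frac1{2\pi}\int_0^{2\pi}\cos(x\cos\phi)\,\md\phi$. The function $J_0$ is even and strictly decreasing on $[0,1]$. Hence $J_0(\cos(y/2))$ is a strictly decreasing function of $\cos y$, and the limit is a strictly negative absolute constant. Under $\pstar_{t_0}$, the same test function has the positive mean $e^{-t_0/(2h)}$. So for a fine grid and large $n$ we have $\TV(\pstar_{t_0},q)\ge c$, and Pinsker's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\mu=15\sqrt{\delta/2}\le3/4$. We use the point masses at $\bz^0=0$ and $\bz^1=(\mu\sqrt{t_0},0,\dots,0)$, with marginals $p^i_s=\cN(\bz^i,s\bI_d)$. Put
\[
a^2=\frac{S}{2\log(T/t_0)},\qquad \alpha_s=\frac{2\mu^2}S\sqrt{\frac{t_0}s}\le\frac9{16}.
\]
In the \emph{noisy experiment} $i\in\{0,1\}$, the sampler receives a draw from $p_T^i$, and a query $(\bx,s)$ is answered by
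\[
-\bx/s+s^{-1/2}(\xi_1,\xi_2,0,\dots,0).
\]
The variables $\xi_1,\xi_2$ are independent. They are drawn afresh for each new triple $(s,x_1,x_2)$ and reused if a triple is repeated. Both are uniform on $[-a,a]$, except that for $i=1$,
\[
\xi_1\sim(1-\alpha_s)\,\mathrm{Unif}[-a,a]+\alpha_s\,\mathrm{Unif}[0,S/\mu].
\]
In either experiment the answer is $\nabla\log p_s^i(\bx)+(\omega_{1,s},\omega_{2,s},0,\dots,0)$, where $\omega_{1,s},\omega_{2,s}$ are independent and have mean zero. Furthermore,
\begin{equation}
\label{eq:noise-energy}
\frac12\int_{t_0}^T\E[\omega_{1,s}^2+\omega_{2,s}^2]\,\md s
\le\frac13\int_{t_0}^T\Big(a^2+S\sqrt{\frac{t_0}s}\Big)\frac{\md s}s\le\frac{5S}6 .
\end{equation}
The \emph{transcript of length $K$} consists of the sampler's random seed, its initial draw and the answers to its first $K$ queries (fewer if it stops earlier).

\begin{lemma}
\label{lem:imitate}
Fix a sampler, $i\in\{0,1\}$, $K\ge1$ and $\iota>0$. There is a random network, every realization of which forms an instance of $\mathcal C(S)$ with the point mass at $\bz^i$, whose transcript of length $K$ is within total variation $\iota$ of that of noisy experiment $i$.
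\end{lemma}

\begin{proof}
\emph{Step 1: Separating the queries.} We choose finitely many disjoint boxes $I_k\times B_k\subset[t_0,T]\times\R^2$ and functions $\chi_k\in C_c^\infty(B_k)$ with values in $[0,1]$. We require that, in the noisy experiment, the following holds with probability at least $1-\iota/2$: the distinct triples $(s,x_1,x_2)$ among the first $K$ queries lie in distinct boxes, and the corresponding $\chi_k$ equals one near $(x_1,x_2)$.

Such a choice exists. Take the cells of a fine grid in a large bounded region, with the spatial grid translated so that the queries almost surely avoid its lines. Then let each $\chi_k$ equal one outside a thin boundary layer of $B_k$.

\emph{Step 2: The network.} Each $\omega_{j,s}$ has a piecewise constant density that is positive exactly on an interval. Let $q_{j,s}$ be its quantile function. Define a $1$-periodic function by $f_{j,s}(y)=q_{j,s}(2|y|)$ for $|y|\le1/2$. It is continuous and piecewise linear with nonzero slopes, and it maps a uniform phase to the law of $\omega_{j,s}$. Its mean is zero, so its primitive $P_{j,s}(y)=\int_0^yf_{j,s}$ is periodic. These functions are Borel in $(s,y)$, and they are bounded and Lipschitz in $y$ uniformly in $s$.

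Let $U_k,U_k'$ be independent uniform phases. Define $\be_s=\mathcal R_s\Psi_s$, where
\[
\Psi_s(\bx)=\frac1n\sum_k\mathbf 1_{I_k}(s)\,\chi_k(x_1,x_2)\big[P_{1,s}(nx_2+U_k)-P_{2,s}(nx_1+U_k')\big].
\]
This error is solenoidal, bounded and Lipschitz in $\bx$, and it depends only on $(s,x_1,x_2)$. Uniformly in $s$, $\bx$ and the phases,
\[
\be_s(\bx)=\sum_k\mathbf 1_{I_k}(s)\,\chi_k(x_1,x_2)\big(f_{1,s}(nx_2+U_k),\,f_{2,s}(nx_1+U_k'),\,0,\dots,0\big)+O(1/n).
\]
For a bounded $1$-periodic $f$ with mean $\bar f$ and for $g\in C_c^1(\R^2)$, integration by parts gives
\[
\Big|\int g(x_1,x_2)\big(f(nx_j+y)-\bar f\,\big)\,\md x_1\md x_2\Big|\le\frac{2\sup|f|}n\int|\partial_jg| .
\]
Apply this to $f_{1,s}^2$ and $f_{2,s}^2$, with $g$ equal to $\chi_k^2$ times the marginal density of $(x_1,x_2)$. We get $\|\be_s\|_{L^2(p^i_s)}^2\le\E[\omega_{1,s}^2+\omega_{2,s}^2]+O(1/n)$. By \eqref{eq:noise-energy}, every realization has $\Esol\le S$ once $n$ is large.

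\emph{Step 3: The law of one answer.} Fix $(\bx,s)$ with $s\in I_k$ and $\chi_k=1$ near $(x_1,x_2)$. The first two coordinates of $\be_s(\bx)$ are the image of a uniform point $(y,y')$ of the unit square under the map
\[
\big(f_{1,s}(y),f_{2,s}(y')\big)+\frac{P_{1,s}(y)-P_{2,s}(y')}n\,\big(\partial_2\log p_s^i(\bx),\,-\partial_1\log p_s^i(\bx)\big).
\]
The square splits into finitely many rectangles, on each of which this map converges in $C^1$ to an invertible affine map. For large $n$ it is therefore injective on each rectangle. By the change of variables formula, the image densities converge almost everywhere. Scheff\'e's lemma shows that the law of the answer converges in total variation to its law in the noisy experiment. Call this distance $\Delta_n(\bx,s)$, and set $\Delta_n=0$ at all other points.

\emph{Step 4: Coupling.} Given the past, the phases of unvisited boxes remain independent and uniform. Run both experiments with the same seed and initial draw, and couple each new answer maximally. Repeated triples create no new disagreement. The transcripts differ with probability at most
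\[
\frac\iota2+\E\sum_{j\le K}\Delta_n(\bx_j,s_j),
\]
where $(\bx_j,s_j)$ are the queries of the noisy experiment. Their law does not depend on $n$, so the expectation tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N_i$ be the number of queries in noisy experiment $i$. Lemma~\ref{lem:imitate} gives $\E\min(N_i,K)\le N+K\iota$. Letting $\iota\to0$ and then $K\to\infty$ shows that $\E N_i\le N$. In particular the sampler stops, and we write $q^i$ for its output law.

By Pinsker's inequality and convexity, the output law under the random network is within total variation $\sqrt{\delta/2}=\mu/15$ of $p_{t_0}^i$. It is also within $\iota+\Prob(N_i>K)$ of $q^i$. Taking the same limits gives
\[
\TV(q^i,p^i_{t_0})\le\mu/15,\qquad i=0,1 .
\]

Now couple the two noisy experiments. The initial draws can be made to differ with probability $\TV(p_T^0,p_T^1)\le\mu\sqrt{t_0/(2\pi T)}\le\mu/10$. While the transcripts agree, each new answer differs with probability at most $\alpha_{t_0}=2\mu^2/S$. Hence $\TV(q^0,q^1)\le\mu/10+2\mu^2N/S$.

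On the other hand, $\TV(p^0_{t_0},p^1_{t_0})=\Prob(|\cN(0,1)|\le\mu/2)\ge\mu/3$. The triangle inequality gives
\[
\frac\mu3\le\frac{2\mu}{15}+\frac\mu{10}+\frac{2\mu^2N}S .
\]
Therefore $N\ge S/(20\mu)\ge S/(220\sqrt\delta)$.
\end{proof}

\end{document}
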